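# Value-Equivalent Models Suffice for Offline Reinforcement Learning under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based offline reinforcement learning (RL) when every model in the class may have the wrong dynamics. On data logged by an arbitrary unknown policy, we show that it is enough for one model to be *value equivalent* to the environment, meaning that it predicts the value function of every policy. Our algorithm competes with every covered policy, with suboptimality $\tilde O(H^{5/2}\sqrt{C\ln|\mathcal M|/n})$ for horizon $H$, single-policy coverage $C$, model class $\mathcal M$ and $n$ transitions. The dependence on $n$, $C$ and $|\mathcal M|$ is optimal even for classes that contain the true model. The algorithm uses exponential weights and backward induction, with no max–min planning. We then allow each policy to be evaluated correctly by a different model. This condition includes both model realizability and all-policy value realizability, and it still gives polynomial sample complexity. Both results rest on a clipping construction that turns correct value predictions into a test for excessive pessimism. Finally, we show that learning is impossible if the data do not come from a policy, or if the models predict only returns.

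## 1 Introduction

Guarantees for offline RL need an assumption on the data and an assumption on the function class. Uehara and Sun (2021) showed how weak the first can be. Their algorithm, CPPO, competes with any policy that the data cover, at a cost logarithmic in the size of a model class. In exchange, the class must contain the true transition kernel.

This is a heavy requirement, because a planner uses a model only through the values it predicts. The *value equivalence principle* (Grimm et al., 2020, 2021), which is often used to explain MuZero (Schrittwieser et al., 2020), asks only that these values be right. A value-equivalent model suffices for planning even when its transitions are far from the truth. The difficulty is to recognize such a model from offline data, and likelihood does not do so.

**Example.** An action $a\in\{0,1\}$, logged uniformly, leads to a state of two bits. The first bit equals $a$ with probability $3/4$ and is paid as reward. The second bit is always $0$.

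- Model $M_1$ has the right law for the first bit, but sets the second to $0$ only with probability $1/10$. It predicts every value exactly.
- Model $M_2$ gets the second bit right and swaps the two actions.

Their divergences from the truth are $\ln 10$ and $\frac12\ln3$. As $n\to\infty$, CPPO keeps only $M_2$ and loses $1/2$.

Model-free theory does not fill the gap, since a single model can have exponentially many value functions. We therefore ask:

> If a model class is only known to predict values correctly, can we still compete with every policy covered by the data?

We show that the answer is yes whenever the data were logged by a policy. The table compares our assumptions with earlier ones.

| Method | What the class must contain | Data | Coverage |
|---|---|---|---|
| Uehara and Sun (2021) | the true transitions | arbitrary | partial |
| Xie et al. (2021) | values and their Bellman backups | arbitrary | partial |
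| Zhan et al. (2022) | a value function and a density ratio | arbitrary | partial |
| Tkachuk et al. (2024), Zheng (2026) | every $Q^\pi$, linear in known features | logged episodes | full |
| **Theorem 1** | one model that predicts every $Q^\pi$ | logged transitions | partial |
| **Theorem 2** | for each $\pi$, some model that predicts $Q^\pi$ | logged transitions | partial |

**Our contributions.**

1. Value equivalence can replace realizability with no loss in the dependence on sample size, coverage or class size (Theorem 1). Approximate equivalence suffices, with errors measured only on the data distribution. The guarantee holds simultaneously for all comparators, including history-dependent ones.
2. The correct model may even depend on the policy (Theorem 2). All that is needed is a short list of candidate value functions for each policy, one of which is accurate. The union of the lists can be arbitrarily large.
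3. We give three lower bounds. Theorem 1 is within a factor $\tilde O(\sqrt H)$ of optimal. Logged data are necessary under value equivalence, although they are not under realizability. Predicting returns alone is not enough.

Sections 2 and 3 give related work and notation. Sections 4 and 5 state the two theorems, Section 6 gives examples, and Section 7 gives the lower bounds. All proofs are in the appendices.

## 2 Related work

**Offline RL.** Pessimism handles partial coverage given a realizable model (Uehara and Sun, 2021), Bellman completeness (Xie et al., 2021), or realizable density ratios (Zhan et al., 2022). Realizing only the target value function is insufficient (Jia et al., 2024; Liu, Snyder and Wei, 2026). Foster et al. (2022) show that realizing all value functions is insufficient for general data. Their hard distributions are not occupancy measures, so there is no conflict with our results.

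The closest positive results concern linear classes that realize every $Q^\pi$. Weisz et al. (2023) observed that any number between the smallest and largest action values at a state is the value of some policy. Tkachuk et al. (2024) and Zheng (2026) use this offline, with full coverage and complete episodes. We use the same observation, but need no linearity, pointwise confidence intervals or episodes.

**Value-aware model learning.** Farahmand et al. (2017) proposed fitting models to their effect on values. Grimm et al. (2021) defined *proper value equivalence*, which is our assumption, and proved that it suffices for planning. Jiang (2024) gives counterexamples for the MuZero loss. Voloshin et al. (2021) fit models against realizable classes of density ratios and values. Liu et al. (2025) select among simulators to evaluate one policy, assuming that the true model is a candidate or that an LSTD matrix is well conditioned. We know of no earlier partial-coverage guarantee under proper value equivalence alone.

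**Techniques.** We borrow several standard ideas:

- Bellman residuals are tested against weight functions (Zanette and Wainwright, 2022) built from the candidates themselves (Xie and Jiang, 2021; Liu et al., 2025).
- Exponential weights are tilted by predicted value (Zhang, 2022; Nguyen-Tang and Arora, 2023).
- Our planning step is the weight-select-update rule of Steimle et al. (2021).
- Section 5 uses the pessimistic soft policy iteration of Xie et al. (2021).
- Lemma 1 uses the non-expansiveness of on-policy transitions (Tsitsiklis and Van Roy, 1997).

The new ingredient is the clipped test of Section 4.1.

## 3 Preliminaries

The environment $M^\star=(P^\star,r^\star)$ is a Markov decision process (MDP) with a finite action set $\mathcal A$ and a finite state space $\mathcal S$ split into layers $1,\dots,H$. No statistical bound below depends on $|\mathcal S|$. We write $h(s)$ for the layer of $s$. Rewards lie in $[0,1]$ and the initial distribution $d_0$ is known. Each transition moves one layer forward, ending in a terminal state where all functions of the state vanish.

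A *model* $M=(P_M,r_M)$ is an MDP on the same layers with the same $d_0$. For a Markov policy $\pi$, its values are $Q_M^\pi$, $V_M^\pi$ and $J_M(\pi)=\mathbb E_{d_0}V_M^\pi$. We drop the subscript for $M^\star$.

Let $\mathcal B$ be the set of functions with $0\le f(s,a)\le H-h(s)+1$. For $f\in\mathcal B$, put
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad f^\vee(s)=\max_af(s,a),\qquad J_f=\mathbb E_{d_0}f^\vee .$$
For a transition $z=(s,a,r,s')$, define the temporal differences
$$\Delta_f(z)=r+f^\vee(s')-f(s,a),\qquad \Delta_M^\pi(z)=r+V_M^\pi(s')-Q_M^\pi(s,a).$$
Both are bounded by $H$ in absolute value.

For any policy $\pi$, possibly history-dependent, let $d^\pi(s,a)=\frac1H\sum_h\Pr^\pi(s_h=s,a_h=a)$ be its occupancy measure in $M^\star$. Expectations over state-action pairs also average over the real reward and next state. Telescoping gives, for every function $g$ of the state,
$$\mathbb E_{d^\pi}[g(s)-g(s')]=\tfrac1H\,\mathbb E_{d_0}g.\tag{1}$$

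The dataset $\mathcal D$ consists of $n$ independent transitions $z_1,\dots,z_n$ with $(s,a)\sim\rho$. We write $\|\cdot\|$ for the $L_2(\rho)$ norm, $\mathbb E_{\mathcal D}$ for the empirical mean, and $c$ for a positive universal constant.

**Assumption 1 (Logged data).** $\rho=d^{\pi_b}$ for some unknown policy $\pi_b$, which may be history-dependent.

This holds if one transition is taken at a uniform time from each of $n$ episodes. Uehara and Sun make the same assumption for low-rank MDPs.

**Partial coverage.** For a comparator $\pi^*$, let
$$C_{\pi^*}=\sum_{s,a}\frac{d^{\pi^*}(s,a)^2}{\rho(s,a)}\in[1,\infty].$$
This is at most the largest density ratio. By Cauchy–Schwarz, $\mathbb E_{d^{\pi^*}}|g|\le\sqrt{C_{\pi^*}}\|g\|$.

**Definition 1 (Value equivalence).** A model $M$ is *$\epsilon$-value equivalent* if $\|Q_M^\pi-Q^\pi\|\le\epsilon$ and $\|V_M^\pi-V^\pi\|\le\epsilon$ for every Markov policy $\pi$.

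## 4 Pessimistic Offline RL with a Value-Equivalent Model

Pessimism needs a way to reject a value estimate $f$ that is too low. A true model can do this by computing the Bellman backup of $f^\vee$. A value-equivalent model cannot, because $f^\vee$ need not be the value function of any policy. We replace $f^\vee$ by a clipped version that is one.

### 4.1 The Clipped Test

For $f,Q\in\mathcal B$, define
$$(\mathrm{clip}_fQ)(s)=\operatorname{median}\Big\{\min_aQ(s,a),\ f^\vee(s),\ \max_aQ(s,a)\Big\}$$
and the *test*
$$u[f,Q](s,a)=\frac{1+h(s)/H}{256H^3}\,\big(Q(s,a)-f(s,a)\big)_+\in\Big[0,\frac1{8H}\Big].$$
We call $Q$ an *$\epsilon$-witness for $f$* if
$$\big\|\,\mathbb E[r+(\mathrm{clip}_fQ)(s')\mid s,a]-Q\,\big\|\le2\epsilon .$$

**Lemma 1 (The test detects excessive pessimism).** Suppose Assumption 1 holds. Let $Q$ be an $\epsilon$-witness for $f$, and let $u=u[f,Q]$. There is a number $\Gamma\ge0$ such that
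$$\mathbb E_\rho[u\Delta_f-12H^2u^2]\ge\frac{\Gamma}{1024H^3}-\frac{\epsilon^2}{4H^2},\tag{2}$$
and, for every policy $\pi^*$,
$$J(\pi^*)-J_f\le H\sqrt{C_{\pi^*}}\,\big(\sqrt{2\Gamma}+2\epsilon\big).\tag{3}$$

Thus one test exposes $f$ whenever it undervalues any covered policy, although the test involves neither $\pi^*$ nor $\pi_b$. The reason is that clipping raises $f^\vee(s)$ only when $f$ underestimates *every* action at $s$ by at least as much. This includes the logged action, so the error is visible under $\rho$ and cannot be amplified from layer to layer.

Given a model $M$, compute $Q_{M,f}$ backward through the layers by
$$Q_{M,f}=r_M+P_M\,\mathrm{clip}_fQ_{M,f}.\tag{4}$$
A clipped value is a mixture of two action values, so $Q_{M,f}$ is the value function of a policy in $M$. A value-equivalent model therefore gets it right.

**Lemma 2 (Value equivalence supplies witnesses).** Suppose Assumption 1 holds and $M$ is $\epsilon$-value equivalent. For every Markov policy $\pi$,
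$$\|\mathbb E[\Delta_M^\pi\mid s,a]\|\le2\epsilon,\qquad |J_M(\pi)-J(\pi)|\le\sqrt H\epsilon .$$
For every $f\in\mathcal B$, the function $Q_{M,f}$ is an $\epsilon$-witness for $f$.

### 4.2 Algorithm

The algorithm keeps two distributions over $\mathcal M$. The first, $p_t$, predicts values and is tilted toward low returns. The second, $q_t$, proposes tests of those predictions.

> **Algorithm 1: Ensemble planning with clipped tests**
>
> **Require:** $\mathcal M,\mathcal D,\epsilon,\delta$. Set $K=\lceil\log_2(17n)\rceil$ and $\zeta^2=\frac{\ln(2K|\mathcal M|/\delta)}n+\frac{3\epsilon^2}{H^2}$.
>
> For each $\alpha\in\{2^{-k}/H:1\le k\le K\}$, start from uniform $p_1,q_1$ and do the following for $t=1,\dots,n$.
>
> 1. **Plan.** For $h=H,\dots,1$, set $f_t=\mathbb E_{M\sim p_t}Q_M^{\pi_t}$ on layer $h$, and let $\pi_t$ be greedy for $f_t$ on that layer.
> 2. **Test.** Set $u_{t,M}=u[f_t,Q_{M,f_t}]$ and $\bar u_t=\mathbb E_{M\sim q_t}u_{t,M}$.
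> 3. **Update.** Evaluating at $z_t$, set
> $$\ell_t(M)=\alpha J_M(\pi_t)+\bar u_t\Delta_M^{\pi_t},\qquad y_t(M)=u_{t,M}\Delta_{f_t}-8H^2u_{t,M}^2 ,$$
> and let $p_{t+1}\propto p_te^{-\ell_t}$ and $q_{t+1}\propto q_te^{y_t}$.
>
> Let $\hat\pi_\alpha$ follow a uniformly drawn $\pi_t$ for a whole episode. Set
> $$S_\alpha=\sum_t\big(\mathbb E_{p_t}\ell_t-4H^2\bar u_t^2\big),\qquad L_\alpha=\frac{S_\alpha/n-\zeta^2}{\alpha}-2\alpha H^2 .$$
>
> **Return** the policy $\hat\pi=\hat\pi_\alpha$ with the largest $L_\alpha$.

The planning step is well defined, because $Q_M^{\pi_t}$ on a layer depends only on the choices of $\pi_t$ on later layers.

**Theorem 1 (PAC bound under value equivalence).** Suppose Assumption 1 holds and $\mathcal M$ contains an $\epsilon$-value-equivalent model. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all policies $\pi^*$,
$$J(\pi^*)-J(\hat\pi)\le c\,H^{3/2}\sqrt{C_{\pi^*}}\left(H\sqrt{\frac{\ln(2K|\mathcal M|/\delta)}{n}}+\epsilon\right).$$

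The algorithm needs neither the behavior policy nor the coverage coefficient. Its running time is $O(nK|\mathcal M||\mathcal S|^2|\mathcal A|)$. It avoids the max–min planning of CPPO and, unlike the posterior sampling method of Uehara and Sun, has a frequentist guarantee.

The same proof covers the discounted setting of that paper. It also covers arbitrary data when the class is realizable.

**Corollary 1 (Discounted MDPs).** For a discount factor $\gamma\ge1/2$ and $\rho$ a normalized discounted occupancy measure, Theorem 1 holds with $H=1/(1-\gamma)$. Here the factor $1+h(s)/H$ in the test is replaced by $2$, and the planning step becomes a fixed-point problem.

**Corollary 2 (Realizable classes).** Suppose $M^\star\in\mathcal M$, and let $\rho$ be arbitrary. Run Algorithm 1 with $\epsilon=0$ and tests $u_{t,M}=(r_M+P_Mf_t^\vee-f_t)_+/(256H^2)$. With probability at least $1-\delta$, every $\pi^*$ satisfies
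$$J(\pi^*)-J(\hat\pi)\le cH^2\sqrt{C_{\pi^*}\ln(2K|\mathcal M|/\delta)/n}.$$

## 5 Constrained Pessimism with Policy-Dependent Models

We now exchange the quantifiers in Definition 1. We also stop requiring that predictions come from an MDP. An *evaluator* $M$ is any map $\pi\mapsto Q_M^\pi\in\mathcal B$, with $V_M^\pi(s)=Q_M^\pi(s,\pi)$. The quantities $J_M$ and $\Delta_M^\pi$ are defined as before.

**Definition 2 (Policy-wise value equivalence).** A finite class $\mathcal M$ of evaluators is *policy-wise $\epsilon$-value equivalent* if, for every Markov policy $\pi$, some $M(\pi)\in\mathcal M$ satisfies $\|Q^\pi_{M(\pi)}-Q^\pi\|_\infty\le\epsilon$.

Exponential weights no longer applies, since no fixed model is right in every round. Instead we list in advance all the tests that could be needed.

Let $T=\lceil\sqrt n\rceil$ and $\beta=\sqrt{8\ln|\mathcal A|/T}/H$. Starting from the uniform policy $\pi_1$, each sequence $(M_1,\dots,M_T)\in\mathcal M^T$ defines
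$$f_t=Q_{M_t}^{\pi_t},\qquad \pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\beta f_t(s,a)},\qquad \bar f=\frac1T\sum_tf_t.\tag{5}$$

Each such $\bar f$ and each $(N_1,\dots,N_H)\in\mathcal M^H$ define a function $Q$ as follows. Start with the uniform policy $\sigma$. For $h=H,\dots,1$:

1. Set $Q=Q_{N_h}^\sigma$ on layer $h$.
2. Change $\sigma$ on that layer, by a fixed rule, so that $Q(s,\sigma)=(\mathrm{clip}_{\bar f}Q)(s)$.

Let $\mathcal U$ be the set of all resulting tests $u[\bar f,Q]$. It does not depend on the data, and $|\mathcal U|\le|\mathcal M|^{T+H}$.

> **Algorithm 2: Constrained pessimism with clipped tests**
>
> **Require:** $\mathcal M,\mathcal D,\epsilon,\delta$. Set $\xi=\frac{\ln(2T|\mathcal M|^{2T+H}/\delta)}n+\frac{3\epsilon^2}{H^2}$.
>
> Run (5), choosing $M_t$ to minimize $J_M(\pi_t)$ over the version space
> $$\mathcal M_{\mathcal D}(\pi_t)=\big\{M\in\mathcal M:\ \mathbb E_{\mathcal D}[u\Delta_M^{\pi_t}-2H^2u^2]\le\xi\ \text{ for all }u\in\mathcal U\big\}.$$
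> If this set is empty, choose $M_t$ arbitrarily.
>
> **Return** the policy $\hat\pi$ that follows a uniformly drawn $\pi_t$ for a whole episode.

**Theorem 2 (PAC bound under policy-wise value equivalence).** Suppose Assumption 1 holds and $\mathcal M$ is policy-wise $\epsilon$-value equivalent. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all policies $\pi^*$,
$$J(\pi^*)-J(\hat\pi)\le c\,H^{3/2}\sqrt{C_{\pi^*}}\left(\frac{H\sqrt{\ln(2|\mathcal M||\mathcal A|/\delta)}}{n^{1/4}}+\epsilon\right).$$

The bound involves only the length of each policy's list. It has no term for the size of a policy class. Algorithm 2 is not computationally efficient.

## 6 Examples

### 6.1 Unmodeled Dynamics between Decisions

Let $\mathcal N$ be a set of states at which actions have no effect, in both $M^\star$ and $M$. Suppose that from every $(s,a)$ the two MDPs agree on the law of the next state outside $\mathcal N$, and on the expected reward collected before reaching it. Their values then obey the same recursion, so $M$ is exactly value equivalent. Its one-step transitions can be at total variation distance $1$ from the truth. The learner need not know $\mathcal N$, and the other models may disagree about it.

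This separates our assumption from both kinds of realizability. Take $H=3$ and the deterministic paths $i\to(i,b_i)\to i$ for $i\in[k]$, where $b\in\{0,1\}^k$ is unknown. The only reward is the last action, which lies in $\{0,1\}$.

- A model class containing all these environments has at least $2^k$ elements.
- So does any value class that approximates every $Q^\pi$ with uniform error below $1/2$.
- One model is value equivalent to all of them.

### 6.2 Simulators with Corrected Rewards

**Corollary 3.** Let $\mathcal G$ be a finite class of functions on $\mathcal S\times\mathcal A$. Suppose that for every Markov policy $\pi$ there are a model $M\in\mathcal M$ and $g\in\mathcal G$ with
$$\|r^\star-r_M+(P^\star-P_M)V^\pi-g\|_\infty\le\epsilon/H .$$
Then the bound of Theorem 2 is attainable under Assumption 1, with $|\mathcal M||\mathcal G|$ in place of $|\mathcal M|$.

For instance, suppose a simulator has the right rewards and a low-rank error
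$$(P^\star-P_M)(s'|s,a)=\langle\phi(s,a),\nu(s')\rangle .$$
Here $\phi$ is an unknown member of a class $\Phi$ of features in $\mathbb R^d$, with $\|\phi\|_2\le1$ and $\sum_{s'}\|\nu(s')\|_2\le R$. The correction is linear in $\phi$ on each layer. A net therefore gives
$$\ln|\mathcal G|\le\ln|\Phi|+Hd\ln(1+2RH^2/\epsilon),$$
and no class for $\nu$ is needed.

### 6.3 Model-Free Classes

A class $\mathcal F$ containing every $Q^\pi$ is the special case of Definition 2 in which the evaluators ignore the policy. Theorem 2 applies to any uniform $\epsilon$-net of $\mathcal F$, truncated to $\mathcal B$.

## 7 Lower Bounds

In each statement, regret is the expected suboptimality against an optimal policy $\pi^*$.

**Proposition 1 (Rate).** Let $H\ge2$, $C\ge4$ and $k,n\ge1$. There is a class of $2^k$ models such that every algorithm has regret at least $c\min\{H,H^2\sqrt{Ck/n}\}$ on some member of the class, with logged data and $C_{\pi^*}\le C$.

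Corollary 2 matches this bound up to a $\ln\ln n$ term. Theorem 1 is larger by a factor $\sqrt H$.

**Proposition 2 (Logged data are needed).** For every even $k$, there are two models with $H=3$, a distribution $\rho$, and a family of environments with the following properties. Each environment has the same value functions as one of the two models and satisfies $\sup_\pi C_\pi\le8$. Every algorithm has regret at least $(1-n^2/k)/16$ on some environment.

This adapts the construction of Foster et al. (2022).

**Proposition 3 (Returns are not enough).** For every even $k$, there are two models with $H=1$ and a family of environments with logged data and the following properties. Each environment satisfies $\sup_\pi C_\pi\le4$, and for one of the two models $J_M(\pi)=J(\pi)$ for all $\pi$. Every algorithm has regret at least $(1-n^2/k)/8$ on some environment.

This uses the unknown behavior policy, in the manner of Robins and Ritov (1997).

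## 8 Conclusion

On logged data, offline RL under partial coverage does not need correct dynamics. Correct value predictions suffice, even when different policies need different models.

Several questions remain open. Theorem 1 leaves a $\sqrt H$ gap, and we do not know whether the rate $n^{-1/4}$ in Theorem 2 is necessary. Algorithm 1 takes time linear in $|\mathcal M|$. Our coverage coefficient is a density ratio, whereas the coefficient of Uehara and Sun also adapts to the model class. Finally, we require equivalence for all Markov policies, including those that react to irrelevant features of the state.

## A Missing Proofs in Section 4

Throughout the appendices, $C=C_{\pi^*}$ and we assume $C<\infty$.

### A.1 Proof of Lemma 1

Let $V=\mathrm{clip}_fQ$, and define
$$e=(Q-f)_+,\qquad v=(V-f^\vee)_+,\qquad b=\mathbb E[r+V(s')\mid s,a]-Q .$$
By assumption, $\|b\|\le2\epsilon$.

**First step: two pointwise inequalities.** We claim that for every $(s,a)$,
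$$v(s)\le e(s,a),\qquad Q(s,a)-V(s)\le e(s,a)-v(s).\tag{6}$$

For the first, suppose $v(s)>0$. Then $V(s)=\min_{a'}Q(s,a')\le Q(s,a)$. Since $f(s,a)\le f^\vee(s)$, we get $v(s)\le Q(s,a)-f(s,a)$.

For the second, suppose $V(s)\ge f^\vee(s)$. Then $Q-V=Q-f^\vee-v\le e-v$. Otherwise $V(s)=\max_{a'}Q(s,a')$, so $Q-V\le0\le e-v$.

Define
$$\Gamma=\mathbb E_\rho[e^2-v^2]+\tfrac1H\|v\|^2+\tfrac1H\mathbb E_{d_0}v^2 .$$
Since $0\le v\le e$, we have $e^2-v^2\ge(e-v)^2$. Therefore
$$\|e-v\|^2+\tfrac1H\mathbb E_{d_0}v^2\le\Gamma,\qquad\|e\|^2\le H\Gamma.\tag{7}$$

**Second step: the mean of the test.** Put $\omega(s)=1+h(s)/H$ and $\eta=1/(256H^3)$, so that $u=\eta\omega e$. We have
$$\Delta_f=[r+V(s')-Q(s,a)]+(Q-f)(s,a)-(V-f^\vee)(s').$$
Multiply by $\omega e\ge0$ and take expectations. Using $e(Q-f)=e^2$ and $V-f^\vee\le v$,
$$\mathbb E_\rho[\omega e\Delta_f]\ge\mathbb E_\rho[\omega eb]+\mathbb E_\rho[\omega e(e-v(s'))]\ge\mathbb E_\rho[\omega eb]+\tfrac12\mathbb E_\rho[\omega e^2-\omega(s)v(s')^2].$$

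Apply (1) with $\pi=\pi_b$ and $g=(\omega-1/H)v^2$. We have $g(s')=\omega(s)v(s')^2$, and $g=v^2$ on the first layer. Hence
$$\mathbb E_\rho[\omega(s)v(s')^2]=\mathbb E_\rho[\omega v^2]-\tfrac1H\|v\|^2-\tfrac1H\mathbb E_{d_0}v^2 .$$
Since $\omega\ge1$ and $e\ge v$, it follows that
$$\mathbb E_\rho[u\Delta_f]\ge\eta\Gamma/2-2\epsilon\|u\| .$$

Now $2\epsilon\|u\|\le4H^2\|u\|^2+\epsilon^2/(4H^2)$. Also, (7) and $\omega\le2$ give
$$16H^2\|u\|^2\le64\eta^2H^3\Gamma=\eta\Gamma/4 .$$
Combining these three inequalities proves (2).

**Third step: distribution shift.** Apply (1) with $\pi=\pi^*$ and $g=V$, and use $J(\pi^*)=H\,\mathbb E_{d^{\pi^*}}r$. Then
$$J(\pi^*)-J_f=H\,\mathbb E_{d^{\pi^*}}[b+Q-V]+\mathbb E_{d_0}[V-f^\vee].$$
By (6), the right side is at most
$$2H\sqrt C\epsilon+H\sqrt C\|e-v\|+(\mathbb E_{d_0}v^2)^{1/2}.$$
By Cauchy–Schwarz and (7), the last two terms sum to at most $\sqrt{(H^2C+H)\Gamma}\le H\sqrt{2C\Gamma}$. This proves (3). ∎

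### A.2 Proof of Lemma 2

Let $\psi=V_M^\pi-V^\pi$. The Bellman equation in $M^\star$ gives
$$\mathbb E[\Delta_M^\pi\mid s,a]=\mathbb E[\psi(s')\mid s,a]-(Q_M^\pi-Q^\pi).$$
Applying (1) with $\pi_b$ and $g=\psi^2$ gives
$$\mathbb E_\rho\psi(s')^2+\tfrac1H\mathbb E_{d_0}\psi^2=\|\psi\|^2\le\epsilon^2 .$$
The first two claims follow by Jensen's inequality.

For the last claim, let $\sigma$ mix a minimizing and a maximizing action of $Q_{M,f}$ at each state, so that $Q_{M,f}(s,\sigma)=(\mathrm{clip}_fQ_{M,f})(s)$. Then (4) is the Bellman equation of $\sigma$ in $M$. Hence $Q_{M,f}=Q_M^\sigma$ and $\mathrm{clip}_fQ_{M,f}=V_M^\sigma$. Now apply the first claim to $\sigma$. ∎

### A.3 Proof of Theorem 1

Let $M_0$ be $\epsilon$-value equivalent. The functions used in round $t$ depend only on $z_1,\dots,z_{t-1}$, and in the sums below they are evaluated at $z_t$.

Because $\pi_t$ is greedy, $f_t^\vee=\mathbb E_{p_t}V_M^{\pi_t}$. Hence
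$$\mathbb E_{p_t}\ell_t=\alpha J_{f_t}+\bar u_t\Delta_{f_t}.\tag{8}$$
Also $|\ell_t|\le5/8$ and $|y_t(M)|\le2Hu_{t,M}\le1/4$.

For each $\alpha$, apply Lemma 3(a) to $(\bar u_t,\Delta_{M_0}^{\pi_t})$, which Lemma 2 permits. Apply Lemma 3(b) to $(u_{t,M_0},\Delta_{f_t})$. Give each application failure probability $\delta/(2K)$, and work on the event that all $2K$ inequalities hold. This event does not depend on $\pi^*$.

**First step: $L_\alpha$ is a lower confidence bound.** Apply Lemma 4 to $p_t$, using $\ell_t^2\le2\alpha^2H^2+2H^2\bar u_t^2$. This gives
$$S_\alpha\le\alpha\sum_tJ_{M_0}(\pi_t)+2n\alpha^2H^2+\sum_t\big(\bar u_t\Delta_{M_0}^{\pi_t}-2H^2\bar u_t^2\big)+\ln|\mathcal M| .$$
The last two terms total at most $n\zeta^2$. By Lemma 2, $J_{M_0}(\pi_t)\le J(\pi_t)+\sqrt H\epsilon$. Thus
$$L_\alpha\le J(\hat\pi_\alpha)+\sqrt H\epsilon.\tag{9}$$

**Second step: $L_\alpha$ is not too small.** Apply Lemma 4 to $q_t$ with losses $-y_t$, using $y_t(M)^2\le4H^2u_{t,M}^2$. This gives
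$$\sum_t\big(\bar u_t\Delta_{f_t}-4H^2\,\mathbb E_{q_t}u_{t,M}^2\big)\ge\sum_ty_t(M_0)-\ln|\mathcal M| .$$
Since $\bar u_t^2\le\mathbb E_{q_t}u_{t,M}^2$, equation (8) yields
$$S_\alpha\ge\alpha\sum_tJ_{f_t}+\sum_ty_t(M_0)-\ln|\mathcal M| .$$

By Lemma 2, $Q_{M_0,f_t}$ is an $\epsilon$-witness for $f_t$. Let $\Gamma_t$ be the corresponding number from Lemma 1. Lemma 3(b) and (2) give
$$S_\alpha\ge\sum_t\Big(\alpha J_{f_t}+\frac{\Gamma_t}{1024H^3}\Big)-n\zeta^2 .$$
By (3) and the inequality $ax-x^2/(1024H^3)\le256H^3a^2$, each summand is at least
$$\alpha J(\pi^*)-2\alpha H\sqrt C\epsilon-512\alpha^2H^5C .$$
Therefore
$$L_\alpha\ge J(\pi^*)-2H\sqrt C\epsilon-514\alpha H^5C-2\zeta^2/\alpha.\tag{10}$$

**Third step: the choice of $\alpha$.** We may assume $\zeta H^{5/2}\sqrt C\le H$, since otherwise the theorem is trivial. Let $\alpha^*=\zeta/\sqrt{257H^5C}$. Using $\zeta^2\ge1/n$, we find
$$\frac1{17Hn}\le\alpha^*\le\frac1{2H}.$$
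So the grid contains some $\alpha\in[\alpha^*/2,\alpha^*]$. For this $\alpha$, the last two terms of (10) total at most $81\zeta H^{5/2}\sqrt C$ in absolute value.

The algorithm maximizes $L_\alpha$, so (9) and (10) give
$$J(\pi^*)-J(\hat\pi)\le81\zeta H^{5/2}\sqrt C+3H\sqrt C\epsilon .$$
Substituting the value of $\zeta$ completes the proof. ∎

### A.4 Proof of Corollaries 1 and 2

**Corollary 1.** Let $\mathcal B$ be the $[0,H]$-valued functions. Insert $\gamma$ before every next-state term, including the one in (1). Three points need checking.

*Planning.* The function $\mathbb E_{p_t}Q_M^\pi$ is continuous in the stationary policy $\pi$. The set of policies greedy for it is nonempty and convex, and this correspondence has a closed graph. Kakutani's theorem gives a possibly randomized $\pi_t$ that is greedy for $f_t=\mathbb E_{p_t}Q_M^{\pi_t}$.

*Witnesses.* Clipping is 1-Lipschitz in the supremum norm. So (4) is the fixed-point equation of a $\gamma$-contraction, and its solution is the value function of a stationary policy.

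*The mean of the test.* With $\omega=2$, identity (1) gives
$$\tfrac12\mathbb E_\rho[\omega(e^2-\gamma^2v(s')^2)]=\mathbb E_\rho[e^2-v^2]+\tfrac1H\|v\|^2+\tfrac\gamma H\mathbb E_{d_0}v^2\ge\Gamma/2 .$$

The rest of the proof is unchanged.

**Corollary 2.** Take $M_0=M^\star$, so that $\mathbb E[\Delta_{M_0}^\pi\mid s,a]=0$ and $J_{M_0}=J$. Let $e=(\mathbb E[\Delta_f\mid s,a])_+$ and $\Gamma=\|e\|^2$. The test of $M_0$ is $u=e/(256H^2)$, and
$$\mathbb E_\rho[u\Delta_f-12H^2u^2]\ge\frac{\Gamma}{1024H^2}.$$
Applying (1) with $\pi^*$ and $g=f^\vee$ gives
$$J(\pi^*)-J_f\le H\,\mathbb E_{d^{\pi^*}}\Delta_f\le H\sqrt{C\Gamma}.$$
These two bounds replace (2) and (3), and neither uses Assumption 1. Section A.3 then applies with $H^3$, $H^5$ and $H^{5/2}$ replaced by $H^2$, $H^4$ and $H^2$. ∎

## B Missing Proofs in Sections 5 and 6

### B.1 Proof of Theorem 2

**First step: every $\bar f$ has a witness.** Fix one of the averages $\bar f$ in (5). In the construction of $Q$, choose $N_h=M(\sigma)$ for the current policy $\sigma$.

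The true action values on layer $h$ depend only on later layers of $\sigma$, which are never changed again. Hence the final policy $\sigma$ satisfies $\|Q-Q^\sigma\|_\infty\le\epsilon$. Since $(\mathrm{clip}_{\bar f}Q)(s)=Q(s,\sigma)$, we also have $\|\mathrm{clip}_{\bar f}Q-V^\sigma\|_\infty\le\epsilon$.

The Bellman equation for $\sigma$ now shows that $Q$ is an $\epsilon$-witness for $\bar f$. Let $u_{\bar f}\in\mathcal U$ be its test, and let $\Gamma_{\bar f}$ be the number from Lemma 1. Neither depends on the data once $\bar f$ is fixed.

**Second step: uniform concentration.** At most $T|\mathcal M|^T$ policies can occur as one of $\pi_1,\dots,\pi_T$ in (5). Each of them satisfies $|\mathbb E[\Delta^\pi_{M(\pi)}\mid s,a]|\le2\epsilon$. Apply Lemma 3(a) with a union bound over these policies and over $\mathcal U$. With probability at least $1-\delta/2$,
$$M(\pi)\in\mathcal M_{\mathcal D}(\pi)\quad\text{for all these policies}.\tag{11}$$

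Next apply Lemma 3(b) and (2), with a union bound over the at most $|\mathcal M|^T$ averages. With probability at least $1-\delta/2$,
$$\mathbb E_{\mathcal D}[u_{\bar f}\Delta_{\bar f}-8H^2u_{\bar f}^2]\ge\frac{\Gamma_{\bar f}}{1024H^3}-\xi\quad\text{for all }\bar f.\tag{12}$$
We work on both events.

**Third step: the sequence chosen by the algorithm.** For $T$ gain vectors in $[0,H]^{\mathcal A}$, exponential weights with rate $\beta$ has regret at most $H\sqrt{T\ln|\mathcal A|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence at every state,
$$\frac1T\sum_tf_t(s,\pi_t)\ge\bar f^\vee(s)-\theta,\qquad\theta=H\sqrt{\frac{\ln|\mathcal A|}{2T}}.\tag{13}$$

By (11), every version space is nonempty, so every $M_t$ passes the test $u=u_{\bar f}$. Average these $T$ constraints and use (13) with $u\ge0$:
$$\mathbb E_{\mathcal D}[u\Delta_{\bar f}-\theta u-2H^2u^2]\le\xi .$$
Since $\theta u\le6H^2u^2+\theta^2/(24H^2)$, comparison with (12) gives
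$$\Gamma_{\bar f}\le1024H^3\Big(2\xi+\frac{\ln|\mathcal A|}{48T}\Big).\tag{14}$$

By (11) and the choice of $M_t$, we have $J_{M_t}(\pi_t)\le J(\pi_t)+\epsilon$. Together with (13), this gives $J_{\bar f}\le J(\hat\pi)+\epsilon+\theta$. By (3),
$$J(\pi^*)-J(\hat\pi)\le H\sqrt C\big(\sqrt{2\Gamma_{\bar f}}+2\epsilon\big)+\epsilon+\theta .$$

If $n<H^2$, the theorem is trivial. Otherwise $H\le T\le2\sqrt n$, so
$$\xi\le\frac{8\ln(2|\mathcal M|/\delta)}{\sqrt n}+\frac{3\epsilon^2}{H^2}.$$
Substituting this into (14) completes the proof. ∎

### B.2 Proof of Corollary 3

The function $Q^\pi$ solves the Bellman equation of $\pi$ for the transitions $P_M$ and the reward $r^\star+(P^\star-P_M)V^\pi$. Replacing this reward by $r_M+g$ changes all values by at most $\epsilon$. Let the evaluator indexed by $(M,g)$ return the action values of $\pi$ in $(P_M,r_M+g)$, truncated to $\mathcal B$. Truncation does not increase the error, so Definition 2 holds. ∎

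## C Missing Proofs in Section 7

### C.1 Proof of Proposition 1

The first layer is $[k]$ with $d_0$ uniform, and the actions are $\{0,1,2\}$. Each later layer has a good state paying $1$ and a bad state paying $0$, and the type persists until the end. In the model indexed by $b\in\{0,1\}^k$, action $a$ at state $i$ leads to the good state with probability $\frac12+\kappa\mathbf 1\{a=b_i\}$. Here
$$\tau=\frac1{H(C-2)},\qquad\kappa=\frac14\min\Big\{1,\sqrt{\frac{Hk}{n\tau}}\Big\}.$$

On the first layer, the behavior policy plays each of $0$ and $1$ with probability $\tau$, and the comparator plays $b_i$. Both play $0$ afterwards. The density ratio is $1/\tau$ on the first layer and at most $3/2$ on later layers. Hence $C_{\pi^*}\le1/(H\tau)+3/2\le C$.

The distribution $\rho$ does not depend on $b$. Flipping one bit of $b$ changes the law of the data by a Kullback–Leibler divergence of
$$\frac{n\tau}{Hk}\,\kappa\ln\frac{1+2\kappa}{1-2\kappa}\le\frac{8n\tau\kappa^2}{Hk}\le\frac12 .$$
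By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over $b$, the learned policy therefore misses $b_i$ with probability at least $1/4$ at each state $i$. The regret is at least $(H-1)\kappa/4$, which is the claimed bound. ∎

### C.2 Proof of Propositions 2 and 3

Split $[k]$ into pairs, and let $I$ contain one uniformly chosen element of each pair. In both constructions, each sample involves at most one pair. That pair is uniform and independent of $I$. Call it a *collision* if two samples involve the same pair. A collision has probability at most $n^2/k$.

**Proposition 2.** There is one initial state, and actions matter only there. Action $0$ leads to a state $o$, and action $1$ leads to a uniform element of $I$. The third layer has states $x$, $y$ and $w$, with rewards $1$, $0$ and $r_w$. All other rewards are zero. State $o$ moves to $x$ or $y$ with equal probability. States in $[k]$ move to $(x,y,w)$ as follows.

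| World | $r_w$ | From $I$ | From outside $I$ |
|---|---|---|---|
| $+$ | $1$ | $(\frac58,\frac38,0)$ | $(\frac18,\frac38,\frac12)$ |
| $-$ | $0$ | $(\frac38,\frac58,0)$ | $(\frac38,\frac18,\frac12)$ |

Every state in $[k]$ has value $5/8$ in world $+$ and $3/8$ in world $-$. So the value functions do not depend on $I$, and any one environment from each world serves as a model.

Under $\rho$, the layer and the action are uniform. The second-layer state is $o$ with probability $1/2$ and otherwise uniform on $[k]$. The third-layer state is uniform on $\{x,y\}$. No policy reaches $w$, and all density ratios are at most $8$.

Average over $I$, and condition on the sampled pairs having no collision. The samples are then independent. An observed element of $I$ is uniform within its pair. A transition out of $[k]$ has law $(\frac38,\frac38,\frac14)$ in both worlds. Hence the two laws of the data are within total variation distance $n^2/k$.

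The regrets of any fixed policy in the two worlds sum to $1/8$. The average regret is therefore at least $(1-n^2/k)/16$.

**Proposition 3.** The state is uniform on $[k]$, and rewards are Bernoulli. In world $+$, the mean reward of $a\in\{0,1\}$ is
$$\tfrac18+\tfrac12\mathbf 1\{s\in I\}+\tfrac a4 .$$
The behavior policy plays $1$ with probability $1/4$ on $I$ and $3/4$ outside $I$. World $-$ exchanges the two actions. All density ratios are at most $4$.

The model with mean reward $\frac38+\frac a4$ gives every policy its correct return in world $+$. Its mirror image does the same in world $-$.

Average over $I$, and condition on the sampled pairs having no collision. In both worlds, each $(a,r)$ is then uniform on $\{0,1\}^2$ and independent of the state. The regrets of any fixed policy in the two worlds sum to $1/4$. The average regret is therefore at least $(1-n^2/k)/8$. ∎

## D Auxiliary Lemmas

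**Lemma 3 (Concentration of tests).** Let $u_t(s,a)\in[0,1/(8H)]$ and $\Delta_t(z)\in[-H,H]$ be functions determined by $z_1,\dots,z_{t-1}$. Each of the following holds with probability at least $1-\delta$.

(a) If $\|\mathbb E[\Delta_t\mid s,a]\|\le2\epsilon$ always holds, then
$$\sum_t(u_t\Delta_t-2H^2u_t^2)(z_t)\le\frac{3n\epsilon^2}{H^2}+\ln\frac1\delta .$$

(b) Without that condition,
$$\sum_t(u_t\Delta_t-8H^2u_t^2)(z_t)\ge\sum_t\mathbb E_\rho[u_t\Delta_t-12H^2u_t^2]-\ln\frac1\delta .$$

*Proof.* Let $X_t\le1$ be adapted to the data, and write $\mathbb E_{t-1}$ for expectation given the past. Since $e^x\le1+x+x^2$ for $x\le1$, the process
$$\exp\sum_{t\le m}\big(X_t-\mathbb E_{t-1}[X_t+X_t^2]\big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tX_t\le\sum_t\mathbb E_{t-1}[X_t+X_t^2]+\ln(1/\delta).$$

For (a), take $X_t=u_t\Delta_t-2H^2u_t^2$. Then $|X_t|\le\frac54Hu_t$, so
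$$\mathbb E_{t-1}[X_t+X_t^2]\le2\epsilon\|u_t\|-\tfrac7{16}H^2\|u_t\|^2\le3\epsilon^2/H^2 .$$
For (b), take $X_t=8H^2u_t^2-u_t\Delta_t$ and use $|X_t|\le2Hu_t$. ∎

**Lemma 4 (Exponential weights).** Let $p_1$ be uniform on $\mathcal M$, and let $p_{t+1}\propto p_te^{-\ell_t}$ with $|\ell_t|\le1$. For every $M\in\mathcal M$,
$$\sum_t\mathbb E_{p_t}\ell_t\le\sum_t\ell_t(M)+\sum_t\mathbb E_{p_t}\ell_t^2+\ln|\mathcal M| .$$

*Proof.* We have
$$\frac{e^{-\sum_t\ell_t(M)}}{|\mathcal M|}\le\prod_t\mathbb E_{p_t}e^{-\ell_t}\le\exp\sum_t\mathbb E_{p_t}[-\ell_t+\ell_t^2].$$
Taking logarithms gives the claim. ∎
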